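\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.} }

\title{Decoupling Heterogeneous Balls and Bins:\\ a Constant-Factor Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider balls thrown independently into $n$ bins, each ball according to its own distribution. We compare the vector $X$ of loads with a vector $X^*$ that has the same marginals and independent coordinates. The standard comparisons either lose a factor that grows with the number of balls or apply only to monotone functions. We show that $X$ and $X^*$ can be coupled so that, given all of $X$, each $X_i^*$ has the law of a noisy copy of $X_i$: it equals $X_i$ with a universal probability $c>0$ and is a fresh draw otherwise. Consequently, for \emph{arbitrary} centered vector-valued functions $f_i$, the sum $\sum_i f_i(X_i)$ is dominated in convex order by $c^{-1}\sum_i f_i(X_i^*)$. This holds for every finitely supported vector of nonnegative integers with a real stable generating polynomial. The main ingredient is a bound on point probabilities: the pairs (bin, load) can be given six colors so that, within one color, dependence costs at most a constant factor per bin. We also show that the coupling fails if loads are replaced by the contents of the bins.
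\end{abstract}

\section{Introduction}

Most algorithms that test or estimate a distribution look at the number $X_i$ of times each element $i$ was sampled, and add up functions of these counts. The functions are rarely monotone: a typical one is the indicator that $i$ was seen exactly $t$ times. Often many such sums must be controlled at once, because the algorithm computes a norm or chooses its statistic after seeing the data. There are sharp tools for all of this when the counts are independent, but the counts of a sample are dependent. How much does the dependence cost?

Even Dar and Sandler~\cite{ES} met this question in their work on telling two distributions apart. They compared ordinary sampling, which they call type~I, with a type~II procedure in which each element is sampled by its own coins. For $s$ samples from a distribution without heavy elements, they transfer probabilities from type~II to type~I at a cost of $O(s^{3/2})$, up to a small additive error. They ask how far such a transfer can be pushed, and whether the probability ratio can be made constant.

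\paragraph{Our Contribution}
We prove a transfer principle whose only loss is a universal constant. There is no assumption on the number of balls, the number of bins or the probabilities, and each ball may have a different distribution. Every bound on the expectation of a convex function of $\sum_i f_i(X_i)$ carries over from type~II to type~I once the centered sum is scaled by that constant. This covers moments, norms, suprema over function classes and matrix exponential moments, for arbitrary $f_i$. We also answer the question about the ratio. It cannot be constant for whole configurations, but it is constant \emph{per bin} after the pairs (bin, load) are split into six classes. Both results hold for all stable vectors, a family that also contains the counts of finite determinantal processes and of sampling without replacement.

Earlier comparisons are of two kinds. For identical balls, Poisson approximation bounds the probability of any event at a cost of order $\sqrt s$~\cite{MU}, and at constant cost if the event involves bins of total mass at most $1/2$. For different balls, the loads are negatively associated~\cite{DR}. Then Shao's theorem~\cite{Shao}, a descendant of Hoeffding's comparison~\cite{Hoe}, applies to real-valued sums of \emph{monotone} functions. Splitting a general function into monotone parts costs its total variation, which is prohibitive for a function such as the parity of a load. Particular occupancy statistics are treated in~\cite{BBO,BGI}. Central limit theorems~\cite{DDKT} apply to all functions, but their error grows with the number of bins. For binary stable vectors there are strong Lipschitz and matrix concentration bounds~\cite{PePe,KKS,Ercan}. In that case every function of one coordinate is affine, so the difficulty we face does not arise.

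Our theorem resembles the recent convex-order comparisons with Gaussian and Rademacher vectors~\cite{vH,WD}, which start from bounds on scalar projections. Here scalar bounds are provably not enough (Section~\ref{sec:lower}), and the bound on point probabilities supplies what is missing. The passage to a coupling builds on the Bernoulli theorem of Bednorz and Lata{\l}a~\cite{BL}, on arguments of Bednorz and Martynek~\cite{BM} and of Park and Pham~\cite{PP}, and on the lifting method of Liu~\cite{Liu}.

\paragraph{Paper Overview}
Section~\ref{sec:problem} defines the coupling problem and Section~\ref{sec:results} states our results. Section~\ref{sec:prelim} collects the tools, whose proofs are in the appendix. We bound the probability ratio in Section~\ref{sec:ratio}, obtain the coupling in Section~\ref{sec:coupling}, and give lower bounds in Section~\ref{sec:lower}.

\section{Problem Formulation}\label{sec:problem}

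There are $s$ balls and $n$ bins, and ball $b$ has a distribution $(p_{b1},\dots,p_{bn})$. In \emph{type I} sampling the balls are placed independently. In \emph{type II} sampling we toss a separate coin of bias $p_{bi}$ for every pair $(b,i)$, and each head adds one to the load of bin $i$. The two load vectors have the same marginals, and the second has independent coordinates.

\begin{definition}
A finitely supported random vector $X\in\{0,1,2,\dots\}^n$ is \emph{stable} if its generating polynomial $g(z)=\E\prod_i z_i^{X_i}$ has no zero with all $\mathrm{Im}\,z_i>0$.
\end{definition}

Type~I loads are stable, since $g(z)=\prod_b\sum_i p_{bi}z_i$. So are the counts, in disjoint blocks, of any strongly Rayleigh random set, such as a sample without replacement or a weighted random spanning tree. So are the counts in disjoint regions of a determinantal process with a Hermitian kernel of finite rank. See~\cite{BBL}.

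For any finitely supported vector $X$, let $\mu_i$ be the law of $X_i$, and let $X^*$ have law $\mu_1\otimes\dots\otimes\mu_n$.

\begin{problem}[Noisy copy problem]
Given $c>0$, couple $X$ and $X^*$ so that
\begin{equation}\label{eq:copy}
\PP[X_i^*=y\mid X]=c\,\mathbf 1\{X_i=y\}+(1-c)\,\mu_i(y)\qquad\text{for all }i,y.
\end{equation}
\end{problem}

If this is possible, we say that $X$ has an \emph{independent $c$-copy}. Adding noise to each bin separately gives~\eqref{eq:copy} but leaves the output dependent. The noise must be correlated so as to cancel the dependence of $X$ exactly.

We use the following notation. Let $\Omega$ be the set of \emph{points} $(i,y)$ with $\mu_i(y)>0$, and put $\mu(i,y)=\mu_i(y)$. A \emph{partial configuration} is a set $S\subseteq\Omega$ with at most one point in each bin. We identify a vector $x$ with $\{(i,x_i):i\le n\}$, and write
\[
\mu[S]=\prod_{\omega\in S}\mu(\omega)=\PP[S\subseteq X^*].
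\]
For $f:\Omega\to\mathbb R$ put $f_i=f(i,\cdot)$ and
\[
f(S)=\sum_{\omega\in S}f(\omega),\qquad \mu(f)=\sum_{\omega\in\Omega}\mu(\omega)f(\omega),\qquad \bar f(x)=f(x)-\mu(f).
\]
We call $f$ \emph{centered} if $\mu_i(f_i)=0$ for every $i$.

Let $\pi$ be a law of full support on a finite index set $\T$, and let $U=(U_\tau)_{\tau\in\T}$ be a finitely supported random vector. We write $\Val(U)$ for the maximum of $\E U_\tau$ over all couplings of $U$ with an index $\tau\sim\pi$. For a family of functions $f^\tau$, we write $\Val(f(X^*))$ for the case $U_\tau=f^\tau(X^*)$. The letter $C$ denotes universal constants.

\begin{lemma}\label{lem:dual}
Take $\tau=X$, so that $\pi$ is the law of $X$. Suppose that $c\,\E f^\tau(X)\le\Val(f(X^*))$ for every family of centered functions $f^\tau$. Then $X$ has an independent $c$-copy.
\end{lemma}

\begin{proof}
The arrays $(\PP[X=x,X_i^*=y])_{x,i,y}$ that arise from couplings form a polytope. If the array prescribed by~\eqref{eq:copy} lies outside it, some family $f^x$ separates the two strictly. Adding a constant to $f_i^x$ changes both sides equally, so the family may be taken centered. The separation then reads $c\,\E f^\tau(X)>\Val(f(X^*))$. \qed
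\end{proof}

\section{Results}\label{sec:results}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that every stable vector has an independent $c$-copy. More generally, let $X^1,\dots,X^m$ be independent stable vectors on the same bins. Then the vector of signatures $X_i=(X_i^1,\dots,X_i^m)$ has an independent $c^m$-copy.
\end{theorem}

The case $m=3$ covers the two training samples and the testing sample of the distinguishability problem in~\cite{ES}.

\begin{corollary}\label{cor:convex}
Let $X$ be stable. Let $f_1,\dots,f_n$ be arbitrary functions with values in a real vector space and with $\E f_i(X_i)=0$. Then for every convex function $\Phi$,
\[
\E\,\Phi\Big(\sum_i f_i(X_i)\Big)\le \E\,\Phi\Big(\frac1c\sum_i f_i(X_i^*)\Big).
\]
The same holds for the signatures of $m$ independent stable vectors, with $c^m$ in place of $c$.
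\end{corollary}

Indeed, \eqref{eq:copy} gives $\E[\sum_i f_i(X_i^*)\mid X]=c\sum_i f_i(X_i)$, and Jensen's inequality applies.

For example, the vector whose $t$-th entry is the number of bins with load $t$ deviates from its mean by at most $1/c$ times as much as under type~II sampling. This holds in every norm and in every $L^p$, $p\ge 1$. As another example, let the $f_i$ be $d\times d$ Hermitian matrices of norm at most $R$, and put $v=\|\sum_i\E f_i(X_i)^2\|$. Taking $\Phi=\mathrm{tr}\exp(\lambda\,\cdot)$ in the usual proof for independent sums~\cite{Tropp} gives
\[
\PP\Big[\lambda_{\max}\Big(\sum_i f_i(X_i)\Big)\ge t\Big]\le d\exp\Big(-\frac{c^2t^2/2}{v+Rct/3}\Big).
\]

The next theorem bounds the probability ratio between the two types of sampling.

\begin{theorem}\label{thm:ratio}
Let $X$ be stable and $K=10^6$. The points of $\Omega$ can be colored with six colors so that every monochromatic partial configuration $S$ satisfies
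\[
\PP[S\subseteq X]\le K^{|S|}\,\PP[S\subseteq X^*].
\]
\end{theorem}

The bound is uniform in the loads, from the center of the distribution to the extreme tails. We derive Theorem~\ref{thm:main} from it through a criterion that does not involve stability.

\begin{theorem}\label{thm:criterion}
Let $X$ be a finitely supported vector over arbitrary alphabets, and let $q,K\ge1$ be integers. Suppose that
\begin{itemize}
\item[(H)] $\E e^{f(X)}\le\prod_i\mu_i(e^{3f_i})^{1/3}$ for every $f:\Omega\to\mathbb R$;
\item[(R)] $\Omega$ can be colored with $q$ colors so that $\PP[S\subseteq X]\le K^{|S|}\mu[S]$ for every monochromatic partial configuration $S$.
\end{itemize}
Then $X$ has an independent $c$-copy for every $c\le 1/(CqK)$.
\end{theorem}

Section~\ref{sec:lower} shows that (R) cannot be omitted, and that Theorem~\ref{thm:ratio} needs both a coloring and a factor exponential in $|S|$.

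\section{Preliminaries}\label{sec:prelim}

\subsection{Stable Vectors}\label{sec:stable}

We use four known facts about a stable vector $X$.
\begin{itemize}
\item[(S1)] The homogenization $G(z_0,z_1,\dots,z_n)$ of $g$ is stable~\cite[Section 4]{BBL}. By homogeneity, $G\ne0$ whenever all its arguments lie in one open half-plane bounded by a line through $0$.
\item[(S2)] Each $\mu_i$ has a real-rooted generating polynomial. Hence it, and each exponential tilt of it, is the law of a sum of independent Bernoulli variables. Such a law is log-concave on an interval of integers, and each of its modes is at distance less than $1$ from its mean~\cite{Darroch}.
\item[(S3)] If the functions $h_i\ge0$ are all nondecreasing or all nonincreasing, then $\E\prod_i h_i(X_i)\le\prod_i\E h_i(X_i)$.
\item[(S4)] If $y$ and $y+1$ are possible values of $X_i$, the laws of $X$ given $X_i=y$ and given $X_i=y+1$ can be coupled so that they differ in at most one other coordinate, and there by one.
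\end{itemize}
For the last two facts, add a bin that makes the total load constant, as in (S1). Then replace each load by a uniformly random subset of that size in a long row of binary variables. The resulting array is strongly Rayleigh and hence negatively associated~\cite[Section 4]{BBL}, which gives (S3). It also has the stochastic covering property~\cite{PePe}. Conditioning row $i$ on two nested sets of sizes $y$ and $y+1$ gives (S4).

\begin{lemma}\label{lem:holder}
Every stable vector satisfies \textup{(H)}.
\end{lemma}

Inequalities of this form go back to~\cite{Finner,CLL}, and binary versions appear in~\cite{Ercan}. Our proof adapts the Lipschitz contraction method of Caputo and Salez~\cite{CS}.

Note that $X^*$ always satisfies (H). Also, $e^u-1-u\le2u^2$ for $|u|\le3$. So any vector $Y$ that has marginals $\mu_i$ and satisfies (H) obeys
\begin{equation}\label{eq:bern}
\log\E e^{\bar f(Y)}\le 6\,\mu(f^2)\qquad\text{whenever }|f|\le1\text{ on }\Omega .
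\end{equation}

By (S1), the function $\psi(\zeta)=\log\E e^{\langle\zeta,X\rangle}$ is analytic on the tube $\max_j|\mathrm{Im}\,\zeta_j|<\pi/2$. Let $\Sigma$ be the covariance matrix of $X$ and put $\sigma_i^2=\Sigma_{ii}$. The next lemma says that the covariance changes little under complex tilts in a box whose side does not depend on $n$. Bounding cumulants through zero-free regions is an idea developed in~\cite{MS}.

\begin{lemma}\label{lem:hessian}
Let $X$ be stable and $r=10^{-4}$. Then $\sum_{j\ne i}|\Sigma_{ij}|\le\sigma_i^2$ for every $i$. If $\|\mathrm{Re}\,\zeta\|_\infty\le r$ and $\|\mathrm{Im}\,\zeta\|_\infty\le r$, then for every $i$
\[
\sum_j\big|\partial_i\partial_j\psi(\zeta)-\Sigma_{ij}\big|\le\sigma_i^2/4 .
\]
\end{lemma}

\subsection{Optimal Couplings}\label{sec:values}

The following is a form of Liu's lifting principle~\cite{Liu,vH}. Let $\T_N\subseteq\T^N$ consist of the sequences whose empirical law is within $N^{-1/3}$ of $\pi$ in total variation. Note that $\pi^{\otimes N}(\T_N)\to1$.

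\begin{lemma}\label{lem:lift}
If $U^1,U^2,\dots$ are independent copies of $U$, then
\[
\E\max_{(\tau_k)\in\T_N}\sum_{k=1}^N U^k_{\tau_k}\le N\,\Val(U)+o(N).
\]
\end{lemma}

For $D:\T\times\T\to[0,\infty)$ define
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda(D)&=\E_{\tau\sim\pi}\big[-\log\E_{\tau'\sim\pi}\,e^{-D(\tau,\tau')}\big]\\
&=\min_\kappa\ \E\big[\KL(\kappa(\cdot\mid\tau)\,\|\,\pi)+D(\tau,\tau')\big].
\end{split}
\end{equation}
The minimum is over Markov kernels $\kappa$, with $\tau\sim\pi$ and $\tau'\sim\kappa(\cdot\mid\tau)$. The two expressions agree by the Gibbs variational principle. Put $\varphi(u)=\min(1,u^2)$. We need the Bernoulli theorem in the following form.

\begin{lemma}\label{lem:bernoulli}
Let $a^\tau\in\mathbb R^n$ for $\tau\in\T$, and let $\eps$ be uniform on $\{\pm1\}^n$. Put $D^a_t(\tau,\tau')=\sum_i\varphi((a_i^\tau-a_i^{\tau'})/t)$. Then
\[
\int_0^\infty\Lambda(D^a_t)\,dt\le C\,\Val(\langle a,\eps\rangle).
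\]
\end{lemma}

\section{The Probability Ratio}\label{sec:ratio}

In this section we prove Theorem~\ref{thm:ratio}. Far from the mean, the probability of a load is comparable to that of its tail, and negative association suffices. Closer to the mean we tilt the distribution and use Fourier inversion. This requires a diagonally dominant covariance matrix, which we obtain by splitting the bins in two.

\paragraph{The coloring}
Choose a partition $[n]=A_1\cup A_2$ that maximizes $\sum_{i\in A_1,j\in A_2}|\Sigma_{ij}|$. Moving one bin across cannot increase this sum. By Lemma~\ref{lem:hessian}, therefore,
\begin{equation}\label{eq:cut}
\sum_{j\in A_\ell\setminus\{i\}}|\Sigma_{ij}|\le\sigma_i^2/2\qquad(i\in A_\ell,\ \ell=1,2).
\end{equation}
Let $\psi_i(\theta)=\log\E e^{\theta X_i}$. Call a point $(i,y)$ \emph{high} if $y>\psi_i'(r)$ and \emph{low} if $y<\psi_i'(-r)$. These are two of the colors. For every other point, fix $\theta(i,y)\in[-r,r]$ with $\psi_i'(\theta(i,y))=y$. Color it according to the part containing $i$ and to whether $\theta(i,y)\ge0$. This gives four \emph{middle} colors.

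Let $S=\{(i,y_i):i\in B\}$ be monochromatic.

\paragraph{High and low points}
Suppose that $(i,y)$ is high. The tilt of $\mu_i$ by $e^{rx}$ has mean less than $y$. By (S2) all its modes are at most $y$, so it is nonincreasing from $y$ on. Thus $\mu_i(y+k)\le e^{-rk}\mu_i(y)$ for $k\ge0$, and $\PP[X_i\ge y]\le(2/r)\mu_i(y)$. If $S$ is high, (S3) gives
\[
\PP[S\subseteq X]\le\prod_{i\in B}\PP[X_i\ge y_i]\le(2/r)^{|B|}\mu[S].
\]
Low points are treated symmetrically.

\paragraph{Middle points}
Put $\theta_i=\theta(i,y_i)$ for $i\in B$, and $\theta_i=0$ elsewhere. Let $\PP_\theta$ be the law of $X$ tilted by $e^{\langle\theta,x\rangle}$, and let $\tilde\mu_i$ be $\mu_i$ tilted by $e^{\theta_ix}$. The $\theta_i$ have one sign, so $\psi(\theta)\le\sum_i\psi_i(\theta_i)$ by (S3). Hence
\begin{equation}\label{eq:tilt}
\frac{\PP[S\subseteq X]}{\mu[S]}
=e^{\psi(\theta)-\sum_i\psi_i(\theta_i)}\,\frac{\PP_\theta[X_B=y]}{\prod_{i\in B}\tilde\mu_i(y_i)}
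\le\frac{\PP_\theta[X_B=y]}{\prod_{i\in B}\tilde\mu_i(y_i)} .
\end{equation}

We first bound the denominator. The law $\tilde\mu_i$ has the integer mean $y_i$, which by (S2) is its mode. Its variance is at most $5\sigma_i^2/4$ by Lemma~\ref{lem:hessian}. By Chebyshev's inequality, it gives mass at least $3/4$ to a set of at most $1+5\sigma_i$ integers. So
\begin{equation}\label{eq:den}
\tilde\mu_i(y_i)\ge\frac{3}{4(1+5\sigma_i)} .
\end{equation}

For the numerator, let $u$ be a real vector supported on $B$ with $\|u\|_\infty\le r$. Since $B$ lies in one part, \eqref{eq:cut} and $2|u_iu_j|\le u_i^2+u_j^2$ give $u^\top\Sigma u\ge\frac12\sum_i\sigma_i^2u_i^2$. In the same way Lemma~\ref{lem:hessian} gives
\[
\mathrm{Re}\;u^\top\nabla^2\psi(\theta+\ii tu)\,u\ge\tfrac14\sum_i\sigma_i^2u_i^2\qquad(0\le t\le1).
\]
The gradient $\nabla\psi(\theta)$ is real, so Taylor's formula yields
\[
\big|\E_\theta e^{\ii\langle u,X\rangle}\big|=e^{\mathrm{Re}\,\psi(\theta+\ii u)-\psi(\theta)}\le\exp\Big(-\tfrac18\sum_i\sigma_i^2u_i^2\Big).
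\]
Now let the $u_i$, $i\in B$, be independent with density $r^{-1}(1-|u|/r)_+$. The characteristic function of this density is nonnegative and equals $1$ at $0$. Therefore
\begin{equation}\label{eq:num}
\PP_\theta[X_B=y]\le\E_u\E_\theta\,e^{\ii\langle u,X_B-y\rangle}\le\prod_{i\in B}\min\Big(1,\frac{\sqrt{8\pi}}{r\sigma_i}\Big).
\end{equation}
By \eqref{eq:tilt}--\eqref{eq:num}, each bin contributes at most $\frac43(1+5\sqrt{8\pi}/r)<10^6$ to the ratio. This proves Theorem~\ref{thm:ratio}. \qed

\section{Coupling and Analysis}\label{sec:coupling}

We now prove Theorem~\ref{thm:criterion} by checking the condition of Lemma~\ref{lem:dual}. We split each test function $f^\tau$ into a part controlled by (H) and a remainder that is small in $L^1(\mu)$. The remainder can still be large at the particular points of $X$. If it is, we use (R) to make $X^*$ collect its positive part while picking up little of its negative part.

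\paragraph{Nonnegative functions}
The first lemma is a version, for one sample in each bin, of the theorem of Park and Pham~\cite{PP}. The proof follows their minimal fragment method and its simplification in~\cite{BMM}. We overwrite entries instead of adding points, so that the number of samples in each bin stays fixed.

\begin{lemma}\label{lem:fragment}
Suppose that $X$ satisfies \textup{(R)}. Let $\mathcal W$ be a finite family of nonnegative functions on $\Omega$, and put $v=\E\max_{w\in\mathcal W}w(X^*)$. Then
\[
\PP\Big[\max_{w\in\mathcal W}w(X)>80qKv\Big]\le1/2 .
\]
\end{lemma}

\begin{proof}
We may assume $v>0$. Put $M=20K$. Let $\mathcal S$ consist of the monochromatic partial configurations $S$ with $w_S(S)>4Mv$ for some $w_S\in\mathcal W$. If $w(X)>80qKv$ for some $w\in\mathcal W$, then one color class of $X$ belongs to $\mathcal S$. So it suffices to bound the probability $P$ that $X$ contains a member of $\mathcal S$. List each $S\in\mathcal S$ in nonincreasing order of $w_S$, and let $S_j$ be the set of its first $j$ points.

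Let $W$ be an array of $M$ independent copies of $X^*$, so that each bin has $M$ slots. We also write $W$ for the set of its entries. Let $j(S,W)$ be the largest $j\le|S|$ with $|S_j\cap W|<j/2$, or $0$ if there is none. If $j(S,W)=0$, summation by parts gives $w_S(S\cap W)\ge w_S(S)/2>2Mv$. Then the values of $\max_w w$ on the $M$ copies add up to more than $2Mv$, an event of probability at most $1/2$. Call $W$ \emph{bad} if $j(S,W)>0$ for all $S\in\mathcal S$. We have shown that $\PP[W\text{ is bad}]\ge1/2$.

For bad $W$, the \emph{fragment} of $S$ is $S_{j(S,W)}\setminus W$. It has more than $j(S,W)/2$ points. Let $\mathcal F(W)$ be the family of fragments that are minimal under inclusion. Every $S\in\mathcal S$ contains one of them, so (R) gives
\begin{equation}\label{eq:cover}
P\le\sum_{F\in\mathcal F(W)}K^{|F|}\mu[F]\qquad\text{for every bad }W.
\end{equation}

We bound the right side on average. Given an array $W'$ and integers $j,t$, call $S\in\mathcal S$ \emph{admissible} if $|S|\ge j$, $S_j\subseteq W'$, and
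\[
|S_k\cap W'|\ge k/2+t\qquad\text{for }j<k\le|S|.
\]
Whenever an admissible set exists, fix one and call it $S^\circ=S^\circ(W',j,t)$.

Let $W$ be bad and let $F\in\mathcal F(W)$ be the fragment of $S$. Put $j=j(S,W)$ and $t=|F|$, so that $j<2t$. In each bin of $F$, choose one of the $M$ slots and overwrite it with the point of $F$. Call the new array $W'$ and the set of erased entries $F'$. The set $S$ has only one point in each of these bins, and that point was not in $W$. Hence $S\cap W'=(S\cap W)\cup F$, and $S$ is admissible. So $S^\circ$ exists.

Since $W'\setminus W\subseteq F$, we have $|S^\circ_k\cap W|\ge k/2$ for $k>j$. Thus $j(S^\circ,W)\le j$, and the fragment of $S^\circ$ lies in $S^\circ_j\setminus W\subseteq F$. By minimality it equals $F$, so $F\subseteq S^\circ_j$. For given $W'$ and $t$ there are therefore at most $\sum_{j<2t}\binom jt\le4^t$ possibilities for $F$.

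Each point of $F$ occurs exactly once in $W'$, so $(W',F,F')$ determines $W$ and the chosen slots. Moreover $\PP[W]\mu[F]=\PP[W']\mu[F']$, and the sum of $\mu[F']$ over all $F'$ in the bins of $F$ is $1$. Summing over the $M^t$ choices of slots, we get
\[
M^t\ \E\Big[\mathbf 1\{W\text{ is bad}\}\sum_{F\in\mathcal F(W),\,|F|=t}\mu[F]\Big]\le4^t .
\]
With~\eqref{eq:cover} this gives $P/2\le\sum_{t\ge1}(4K/M)^t=1/4$. \qed
\end{proof}

\begin{lemma}\label{lem:plant}
Suppose that $X$ satisfies \textup{(R)}, that $\tau\sim\pi$ is coupled with $X$, and that $w^\tau\ge0$ on $\Omega$. For every $\eta>0$ there is a coupling of $\tau$ with a vector $Y$ distributed as $X^*$ such that
\begin{gather*}
\E w^\tau(X)\le160qK\,\big(\E w^\tau(Y)+\eta\big),\\
\PP[\omega\in Y\mid\tau]\le2\mu(\omega)\quad\text{whenever }w^\tau(\omega)=0 .
\end{gather*}
\end{lemma}

\begin{proof}
Take $N$ independent copies $(X^k,\tau_k)$ of $(X,\tau)$. The concatenation of the $X^k$ satisfies (R) with the same $q$ and $K$. Apply Lemma~\ref{lem:fragment} to it, with the family of concatenated functions indexed by $\T_N$. With probability tending to $1$, we have $(\tau_k)\in\T_N$ and $\sum_kw^{\tau_k}(X^k)=N\,\E w^\tau(X)+o(N)$. Lemma~\ref{lem:lift} now gives
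\[
\E w^\tau(X)\le80qK\,\Val(w(X^*)).
\]

Let $\tilde Y$ be obtained from $X^*$ by replacing each coordinate with a blank, independently with probability $1/2$. Blanks have weight $0$. Then $\Val(w(\tilde Y))\ge\frac12\Val(w(X^*))$. For $\beta>0$, take the coupling that maximizes $\E w^\tau(\tilde Y)-\beta I(\tau;\tilde Y)$, where $I$ is mutual information. Since $I\le\log|\T|$, it has $\E w^\tau(\tilde Y)\ge\Val(w(\tilde Y))-\eta$ when $\beta$ is small. By matrix scaling~\cite{Sinkhorn}, this coupling has the form
\[
\PP[\tau,\tilde Y=y]=\PP[\tilde Y=y]\,\frac{\alpha(\tau)e^{w^\tau(y)/\beta}}{Z(y)},\qquad
Z(y)=\sum_{\tau'}\alpha(\tau')e^{w^{\tau'}(y)/\beta},
\]
with $\alpha>0$. The weights are nonnegative, so filling a blank does not decrease $Z$. If $w^\tau(\omega)=0$, filling a blank with $\omega$ therefore multiplies $\PP[\tau,\tilde Y=y]$ by at most $\mu(\omega)$. Summing over the other coordinates gives $\PP[\omega\in\tilde Y\mid\tau]\le\mu(\omega)$. Finally, obtain $Y$ by filling the blanks with independent draws from the $\mu_i$. \qed
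\end{proof}

\paragraph{Splitting a test function}
The next lemma is a one-sided relative of the decomposition theorem for random series~\cite{BM,Tal}. The use of Jensen's inequality and the stopped chaining are taken from the proof of that theorem. Here the bound is in terms of the independent sum itself, without symmetrization, and the remainder is controlled only in $L^1(\mu)$.

\begin{lemma}\label{lem:split}
Let the functions $f^\tau$ be centered, and let $V>\Val(f(X^*))$. There are functions $h^\tau$ on $\Omega$ such that
\[
\E\,\mu(|h^\tau|)\le CV\qquad\text{and}\qquad\big|\E\,\overline{(f^\tau-h^\tau)}(Y)\big|\le CV .
\]
The second bound holds for every coupling of $\tau\sim\pi$ with any vector $Y$ that has marginals $\mu_i$ and satisfies \textup{(H)}.
\end{lemma}

\begin{proof}
Put $D_t(\tau,\tau')=\mu\big(\varphi((f^\tau-f^{\tau'})/t)\big)$. We first show that
\begin{equation}\label{eq:area}
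\int_0^\infty\Lambda(D_t)\,dt\le C\,\Val(f(X^*)).
\end{equation}
Let $Z$ be distributed as $X^*$ and put $a_i^\tau=f_i^\tau(Z_i)$. For each value of $Z$, couple $\tau\sim\pi$ with uniform signs $\eps$ so as to attain $\Val(\langle a,\eps\rangle)$. Then $\tau$ is independent of $Z$, and so is $\eps$. Let $Z'$ be a copy of $X^*$ independent of everything. The vector that takes $Z_i$ when $\eps_i=1$ and $Z_i'$ otherwise is distributed as $X^*$. Because $f^\tau$ is centered, the expectation of $f^\tau$ at this vector is $\frac12\E\langle a^\tau,\eps\rangle$. Thus
\[
\E_Z\Val(\langle a,\eps\rangle)\le2\,\Val(f(X^*)).
\]
For a random variable $\xi\in[0,1]$ we have $\E e^{-\xi}\le e^{-\E\xi/2}$. The coordinates of $Z$ are independent, so $\E_Ze^{-D_t^a}\le e^{-D_t/2}$. Jensen's inequality and~\eqref{eq:Lambda} give
\[
\E_Z\Lambda(D_t^a)\ge\Lambda(D_t/2)\ge\Lambda(D_t)/2 .
\]
Now \eqref{eq:area} follows from Lemma~\ref{lem:bernoulli}.

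Next we approximate $f^\tau$ at the scales $t_k=2^{-k}$, for integers $k_0\le k\le k_1$. For $k_0<k<k_1$, draw $\tau_k$ from the kernel that attains $\Lambda(D_{t_k})$, and put $\hat f_k=f^{\tau_k}$. These draws are independent of each other and of $Y$, given $\tau$. At the top, let $\tau_{k_0}$ be constant and $\hat f_{k_0}=0$. At the bottom, let $\tau_{k_1}=\tau$ and $\hat f_{k_1}=f^\tau$. Write
\[
I_k=I(\tau;\tau_k),\qquad e_k=\varphi\big((f^\tau-\hat f_k)/t_k\big),\qquad
\Gamma=\sum_kt_k\big(I_k+\E\mu(e_k)\big).
\]
Each interior term of $\Gamma$ is at most $t_k\Lambda(D_{t_k})$, and $\Lambda(D_t)$ is nonincreasing in $t$. The two end terms tend to $0$ as $k_0\to-\infty$ and $k_1\to\infty$. By~\eqref{eq:area} we may choose $k_0$ and $k_1$ so that $\Gamma\le CV$ and $t_{k_0}\ge2\max_{\tau,\omega}|f^\tau(\omega)|$.

For $k_0\le k<k_1$ define, pointwise on $\Omega$,
\[
d_k=(\hat f_{k+1}-\hat f_k)\,\mathbf 1\{|\hat f_{j+1}-\hat f_j|\le t_j\text{ for all }j\le k\}.
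\]
Put $\rho=f^\tau-\sum_kd_k$ and $h^\tau=\E[\rho\mid\tau]$.

We claim that $|\rho|\le16\sum_jt_je_j$ at every point. If $|\hat f_{k+1}-\hat f_k|\le t_k$ for all $k$, then $\rho=0$. Otherwise let $k$ be the first index at which this fails, so that $\rho=f^\tau-\hat f_k$. One of $\hat f_k$ and $\hat f_{k+1}$ is more than $t_k/2$ away from $f^\tau$. Hence $t_ke_k+t_{k+1}e_{k+1}\ge t_k/4$, which proves the claim when $|\rho|\le4t_k$. If $|\rho|>4t_k$, choose $j$ with $4t_j<|\rho|\le8t_j$. Then $k_0<j\le k$ and $|\hat f_k-\hat f_j|<2t_j$. So $e_j=1$, and the claim follows again. We conclude that $\E\mu(|h^\tau|)\le16\Gamma$.

For the second bound, note that $|d_k|\le t_k$ and $d_k^2/t_k^2\le2e_k+2e_{k+1}$. The function $d_k$ is determined by $(\tau_j)_{j\le k+1}$. By data processing and conditional independence, $I(Y;d_k)\le\sum_{j\le k+1}I_j$. Condition on $d_k$, and apply the Gibbs variational principle together with~\eqref{eq:bern} for $\pm d_k/t_k$. This gives
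\[
|\E\,\bar d_k(Y)|\le t_k\Big(\sum_{j\le k+1}I_j+12\,\E\mu(e_k+e_{k+1})\Big).
\]
The sum of the right side over $k$ is at most $36\Gamma$. Finally, $\rho$ and $Y$ are independent given $\tau$, so $\E\overline{(f^\tau-h^\tau)}(Y)=\sum_k\E\bar d_k(Y)$. \qed
\end{proof}

\paragraph{Combining the estimates}

\proofof{Theorem~\ref{thm:criterion}}
Let $\tau=X$, let the $f^\tau$ be centered, and let $V>\Val(f(X^*))$. The independent coupling shows that $\Val(f(X^*))\ge0$. Take $h^\tau$ from Lemma~\ref{lem:split} and write $h^\tau=h_+^\tau-h_-^\tau$ for its positive and negative parts. Apply Lemma~\ref{lem:plant} with $w^\tau=h^\tau_+$ and $\eta=V$, and let $Y$ be the resulting vector.

Wherever $h_-^\tau>0$ we have $w^\tau=0$. Hence $\E h_-^\tau(Y)\le2\,\E\mu(h^\tau_-)\le CV$. Since $Y$ is distributed as $X^*$, Lemma~\ref{lem:split} gives
\[
V\ge\E f^\tau(Y)=\E\overline{(f^\tau-h^\tau)}(Y)+\E h^\tau(Y)-\E\mu(h^\tau)\ge\E h_+^\tau(Y)-CV .
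\]
By Lemma~\ref{lem:plant}, $\E h_+^\tau(X)\le CqKV$. Applying Lemma~\ref{lem:split} to $X$ itself,
\[
\E f^\tau(X)\le CV+\E h_+^\tau(X)\le CqKV .
\]
Let $V$ decrease to $\Val(f(X^*))$ and use Lemma~\ref{lem:dual}. \qed

\proofof{Theorem~\ref{thm:main}}
A stable vector satisfies (H) by Lemma~\ref{lem:holder} and (R) by Theorem~\ref{thm:ratio}. For signatures, (H) follows by integrating out one sample at a time. Color each signature by the $m$-tuple of colors of its entries. The samples are independent, so (R) holds with $q=6^m$ and $K=10^{6m}$. Theorem~\ref{thm:criterion} completes the proof. \qed

\section{Lower Bounds}\label{sec:lower}

We first show that the form of Theorem~\ref{thm:ratio} is forced. Throw an even number $s$ of balls into two equally likely bins. The configuration $(s/2,s/2)$ is more likely under type~I than under type~II by a factor of order $\sqrt s$. So some splitting into colors is necessary.

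No fixed number $q\ge2$ of colors gives a ratio bounded independently of $|S|$. Throw $(q+1)\ell$ balls into $q+1$ equally likely bins. Any two loads have correlation $-1/q$. By the local limit theorem, the ratio for two points $(i,\ell)$ and $(j,\ell)$ tends to $(1-q^{-2})^{-1/2}>1$ as $\ell\to\infty$. Fix a large $\ell$ and take $N$ independent copies of this experiment on disjoint bins. In each copy two of the points $(i,\ell)$ share a color, and for at least $N/q$ copies it is the same color. These points form a monochromatic $S$ whose ratio is exponential in $|S|$.

The constant in Theorem~\ref{thm:main} is at most $1/2$. For one ball and two equally likely bins, \eqref{eq:copy} gives
\[
c=\E[(X_1-X_2)(X_1^*-X_2^*)]\le\E|X_1^*-X_2^*|=1/2 .
\]

Finally, it is essential that we record how many balls each bin holds, and not which ones.

\begin{proposition}\label{prop:contents}
There is a type~I experiment with $n$ bins whose vector of bin contents satisfies \textup{(H)}, but has an independent $c$-copy only for $c=O((\log n)/n)$.
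\end{proposition}

\begin{proof}
For each pair $\{i,j\}$, throw a ball into bin $i$ or bin $j$ with equal probability. Let $X_i$ be the set of balls in bin $i$. Each ball affects two coordinates, so Finner's inequality~\cite{Finner} gives (H), even with exponent $2$ in place of $3$.

Join $i$ and $j$ by an edge if exactly one of $X_i^*$ and $X_j^*$ contains the ball $\{i,j\}$. The resulting graph is distributed as $G(n,1/2)$. Under any coupling, the bins with $X_i^*=X_i$ form a clique in it. Their expected number is thus $O(\log n)$, whereas~\eqref{eq:copy} makes it at least $cn$. \qed
\end{proof}

\section{Conclusions and Open Directions}

We have shown that, for sums of functions of the loads and convex criteria, type~I sampling is at most a constant factor worse than type~II. Our constant is very small, and the coupling comes from a separation argument. It would be interesting to know whether $c=1/2$ is always possible, and whether the coupling can be sampled efficiently for balls and bins.

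Our results do not cover general functions of the whole load vector. Suppose that changing the load of bin $i$, by any amount, changes $F$ by at most $a_i$. Is $F(X)$ subgaussian with variance proxy $C\sum_ia_i^2$ for every stable $X$? More ambitiously, does Talagrand's convex distance inequality hold for the loads?

\appendix

\section{Proofs for Stable Vectors}

\proofof{Lemma~\ref{lem:holder}}
Let $P$ be the law of $X$, and put
\[
J(f)=\log\E e^{f(X)}-\tfrac13\sum_i\log\mu_i(e^{3f_i}).
\]
Let $\nu$ be the law proportional to $e^{f(x)}P(x)$, with marginals $\nu_i$, and put $f_i'=\frac13\log(\nu_i/\mu_i)$. The Gibbs variational principle, used twice, gives
\[
J(f)\le\tfrac13\sum_i\KL(\nu_i\|\mu_i)-\KL(\nu\|P)=\E_\nu f'(X)-\KL(\nu\|P)\le J(f').
\]
Let $L(f)$ be the maximum of $|f_i(y+1)-f_i(y)|$ over all $i$ and all consecutive possible loads. As a function of $y$, the quantity $e^{3f_i'(y)}$ is proportional to $\E[e^{f(X)}\mid X_i=y]$. Under the coupling in (S4), $f(X)$ changes by at most $2L(f)$. Hence $L(f')\le\frac23L(f)$.

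Iterating the map $f\mapsto f'$ therefore sends $L$ to $0$ and never decreases $J$. The function $J$ is continuous, vanishes at $0$, and is unchanged when a constant is added to any $f_i$. The supports of the $\mu_i$ are intervals, so $J$ tends to $0$ along the iteration. Thus $J(f)\le0$. \qed

\proofof{Lemma~\ref{lem:hessian}}
Fix $i$, and let
\[
\mathcal U=\{u\in\mathbb R^n:\ \|u\|_\infty\le3/2,\ u_i\ge0,\ u_i\ge u_j\text{ for all }j\}.
\]
We claim that $\mathrm{Im}\,\partial_i\psi(\lambda u)\ge0$ whenever $u\in\mathcal U$, $|\lambda|\le1$ and $\mathrm{Im}\,\lambda\ge0$.

Put $z_0=1$ and $z_j=e^{\lambda u_j}$. These numbers lie in the open right half-plane, and $z_i$ has the largest argument. Rotate them all by the same angle so that $z_i$ becomes positive, and call the result $w$. Then every $w_j$ lies in the closed lower half-plane, and $G(w)\ne0$ by (S1). By homogeneity,
\[
\partial_i\psi(\lambda u)=w_i\,\partial_iG(w)/G(w).
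\]
When all arguments of $G$ lie in the open lower half-plane, its roots in the $i$-th variable lie in the closed upper half-plane. At such points $\mathrm{Im}(\partial_iG/G)\ge0$. The claim follows by continuity.

Write $\partial_i\psi(\lambda u)=\E X_i+\sum_{k\ge1}P_k(u)\lambda^k$, where $P_k$ is a real homogeneous polynomial of degree $k$ and $P_1(u)=\sum_j\Sigma_{ij}u_j$. For $u\in\mathcal U$ the series converges on a neighborhood of the closed unit disc, and
\[
P_k(u)=\frac2\pi\int_0^\pi\mathrm{Im}\,\partial_i\psi(e^{\ii\alpha}u)\,\sin k\alpha\,d\alpha .
\]
As in Rogosinski's bound for typically real functions, $|\sin k\alpha|\le k\sin\alpha$ gives $|P_k(u)|\le kP_1(u)$. In particular $P_1\ge0$ on $\mathcal U$. Taking $u=-e_j$ for $j\ne i$ gives $\Sigma_{ij}\le0$, and taking $u=(1,\dots,1)$ gives $\sum_j\Sigma_{ij}\ge0$. This proves the first assertion. It also shows that $|P_k|\le3k\sigma_i^2$ on $\mathcal U$.

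Let $Q_k$ be the $k$-th derivative of $\partial_i\psi$ at $0$, viewed as a symmetric $k$-linear form. With independent uniform signs $\eps_l$,
\[
Q_k(v_1,\dots,v_k)=\E\Big[\eps_1\cdots\eps_k\,P_k\Big(e_i+\sum_l\eps_lv_l\Big)\Big].
\]
If the $v_l$ are real and $\|v_l\|_\infty\le1/(2k)$, the argument of $P_k$ lies in $\mathcal U$. By multilinearity, all real vectors satisfy
\[
|Q_k(v_1,\dots,v_k)|\le3k(2k)^k\sigma_i^2\prod_l\|v_l\|_\infty .
\]
Now let $v$ be complex with $\|v\|_\infty\le1$. Splitting $v$ and $\zeta$ into real and imaginary parts, and using $k^k\le e^kk!$, we obtain
\begin{align*}
\Big|\sum_jv_j\big(\partial_i\partial_j\psi(\zeta)-\Sigma_{ij}\big)\Big|
&\le\sum_{k\ge2}\frac{|Q_k(v,\zeta,\dots,\zeta)|}{(k-1)!}\\
&\le\sigma_i^2\sum_{k\ge2}6k^2(2e)^k(2r)^{k-1}\le\frac{\sigma_i^2}4 .
\end{align*}
Maximizing over $v$ gives the second assertion. \qed

\section{Proofs for Optimal Couplings}

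\proofof{Lemma~\ref{lem:lift}}
Let $(\tau_k)$ attain the maximum, and let $k$ be uniform on $[N]$ and independent of everything. The pair $(U^k,\tau_k)$ couples $U$ with an index whose law is within $N^{-1/3}$ of $\pi$. Changing the index on an event of probability at most $N^{-1/3}$ makes its law exactly $\pi$. Since $U$ is bounded, $\E U^k_{\tau_k}\le\Val(U)+o(1)$. \qed

\proofof{Lemma~\ref{lem:bernoulli}}
We first prove the bound with $b=\E\max_\tau\langle a^\tau,\eps\rangle$ in place of $\Val(\langle a,\eps\rangle)$.

The Bernoulli theorem~\cite{BL}, combined with the majorizing measure theorem~\cite{Tal}, states the following. One can write $a^\tau=u^\tau+v^\tau$ and find nested partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\T$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that for every $\tau$
\[
\|v^\tau\|_1\le Cb,\qquad\sum_{k\ge0}2^{k/2}\Delta_k(\tau)\le Cb .
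\]
Here $\Delta_k(\tau)$ is the Euclidean diameter of the set of $u^{\tau'}$ with $\tau'$ in the cell of $\mathcal A_k$ containing $\tau$.

For $t>0$, let $k=k(t,\tau)$ be the least integer $k\ge 0$ with $\Delta_k(\tau)\le t2^{k/2}$. The cells selected in this way form a partition of $\T$. In~\eqref{eq:Lambda}, use the kernel that draws $\tau'$ from $\pi$ conditioned on the cell of $\tau$. Then $\tau'\sim\pi$, and the divergence term is the entropy of the partition.

This entropy is $0$ if $t\ge\Delta_0$. Otherwise $k\ge1$ for all $\tau$. Give a cell of level $k$ the weight $2^{-2^{k+1}}$. The weights sum to at most $1$, so the entropy is at most $2\,\E2^k$. Since $\varphi(x+y+z)\le3(\varphi(x)+\varphi(y)+\varphi(z))$, we get
\[
\Lambda(D_t^a)\le5\,\E\big[2^k\mathbf 1\{k\ge1\}\big]+\frac{3\Delta_0^2}{t^2}\mathbf 1\{t\ge\Delta_0\}+6\,\E\sum_i\varphi(v_i^\tau/t).
\]
The event $k(t,\tau)=k\ge1$ requires $t<2^{-(k-1)/2}\Delta_{k-1}(\tau)$. Also $\int_0^\infty\varphi(x/t)\,dt=2|x|$. Integrating over $t$ gives
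\[
\int_0^\infty\Lambda(D_t^a)\,dt\le10\,\E\sum_{k\ge0}2^{k/2}\Delta_k(\tau)+3\Delta_0+12\,\E\|v^\tau\|_1\le Cb .
\]

Now apply this bound to the index set $\T_N$, with the law $\pi^{\otimes N}(\cdot\mid\T_N)$ and the concatenated vectors $(a^{\tau_1},\dots,a^{\tau_N})$. By Lemma~\ref{lem:lift}, the right side is at most $CN\,\Val(\langle a,\eps\rangle)+o(N)$. Let $\Lambda_N(t)\ge0$ be the integrand on the left, and put $\ell_t(\tau)=-\log\E_{\tau'\sim\pi}e^{-D_t^a(\tau,\tau')}$. Removing the conditioning from the inner expectation in~\eqref{eq:Lambda} gives, for each fixed $t$,
\[
\Lambda_N(t)\ge\log\pi^{\otimes N}(\T_N)+\min_{(\tau_k)\in\T_N}\sum_k\ell_t(\tau_k)\ge N\Lambda(D_t^a)-o(N).
\]
Divide by $N$ and apply Fatou's lemma. \qed

\end{document}
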